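\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{thma}{Theorem A}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\K{\mathbb{K}}
\def\R{\mathbb{R}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\St{\mathrm{St}}

\title{Dimension-free estimation of the spectral measure of stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the spectral measure of a strictly $\alpha$-stable distribution, $0<\alpha<2$, is the expectation of an explicit function of two observations. The identity holds in Banach spaces, for max-stable processes and on general convex cones. It gives an unbiased estimator with no tuning parameter. For Lipschitz functionals its rate is $N^{1/2}$, with a constant that does not depend on the space, whereas the grouping method gives a rate close to $N^{1/3}$. Asymptotic normality is proved with $\alpha$ unknown. The whole measure is estimated at the rate $N^{1/(D+\alpha)}$, where $D>2-\alpha$ is the unknown dimension of its support, even if the space is infinite-dimensional. Matching minimax lower bounds are proved.
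\end{abstract}

\noindent\textit{AMS Classifications:} 60E07, 62G05, 62G20, 62G32, 60B11.

\smallskip\noindent\textit{Key words and phrases:} stable distributions, max-stable processes, spectral measure, convex cones, $U$-statistics, minimax rates

\section{Introduction}

A random element $\xi$ of a convex cone $\K$ has a strictly stable distribution with index $\alpha\in(0,2)$ and spectral measure $\sigma$ if its independent copies satisfy
\begin{equation}\label{stable}
a^{1/\alpha}\xi_1+b^{1/\alpha}\xi_2\stackrel{\mathcal L}{=}(a+b)^{1/\alpha}\xi,\qquad a,b>0,
\end{equation}
and if
\begin{equation}\label{rv}
r^\alpha\,\P\{\theta(\xi)\in\cdot\,,\ \|\xi\|>r\}\Rightarrow\sigma\quad\text{as } r\to\infty .
\end{equation}
Here $\theta(x)=x/\|x\|$, the arrow denotes weak convergence, and $\sigma$ is a finite nonzero measure on the sphere $S=\{x:\|x\|=1\}$. We then write $\xi\in\St(\alpha,\sigma)$. We put $\sigma(f)=\int f\,d\sigma$ and measure the scale of $\xi$ by
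\[
\tau=\sup_{r>0}r^\alpha\P\{\|\xi\|>r\}\in[\sigma(S),\infty).
\]

As in \cite{DMZ}, a convex cone is a complete separable metric space $(\K,\rho)$ with two continuous operations. One is a commutative and associative addition with neutral element $0$. The other is an action $x\mapsto ax$ of the positive numbers by automorphisms. We set $\|x\|=\rho(x,0)$ and assume throughout that
\begin{equation}\label{cone}
\rho(ax,ay)=a\rho(x,y),\qquad \rho(ax,bx)\le|a-b|\,\|x\|,\qquad \rho(x+y,x)\le\|y\| .
\end{equation}
These conditions hold in $\R^d$ and in every separable Banach space. They hold in the cone $C_+(T)$ of nonnegative continuous functions on a compact metric space, with the uniform norm and with the pointwise maximum as addition. In this cone (\ref{stable}) defines the max-stable processes with Fr\'echet margins, and the max-stable vectors when $T$ is finite. In all these cases (\ref{rv}) follows from (\ref{stable}) for nondegenerate laws \cite{AG,GHV}. Another example is the cone of compact sets with Minkowski addition and the Hausdorff metric.

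Our problem is to find how well $\sigma$ can be estimated from a sample $\xi_1,\dots,\xi_N$, and how the answer depends on the space. Davydov, Paulauskas and Ra\v{c}kauskas \cite{DP,DPR} split the sample into $n$ groups and keep the direction of the largest observation of each group. Liu \cite{Liu} extended their method to regularly varying distributions and optimized the number of groups, with the following result.

\begin{thma}[\cite{Liu}, Theorem 3.2]
Let $\xi$ be a random vector in $\R^d$ such that, for some $\beta>\alpha$ and all $\sigma$-continuity sets $B$,
\[
\P\{\theta(\xi)\in B,\ \|\xi\|>r\}=\sigma(B)r^{-\alpha}+Cr^{-\beta}+o(r^{-\beta}).
\]
Take $\zeta=\min(\frac{\beta-\alpha}{\alpha},1)$ and $n=N^{2\zeta/(1+2\zeta)-\varepsilon}$. Then the proportion of retained directions that lie in $B$ is an asymptotically normal estimator of $\sigma(B)/\sigma(S)$, with rate $\sqrt n$.
\end{thma}

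This rate stays below $N^{1/3}$, also for stable laws, because the groups must be large for the bias to be small. Threshold estimators \cite{CR} face the same compromise. Methods based on the characteristic function or on projections use all the data, but they work in $\R^d$ through a discretization of the sphere \cite{NPM,TRM} or a harmonic expansion \cite{PS}. Minimax bounds in Wasserstein distance are obtained in \cite{Zhang} for finite-dimensional linear factor models. We know of no earlier nonparametric estimator of $\sigma(f)$, for general Lipschitz $f$, that has the rate $N^{1/2}$ uniformly in the dimension.

We show that groups of size two are enough, provided that their members are added. For a bounded Borel function $f$ on $S$ put $\Phi_s(x)=\|x\|^sf(\theta(x))$, $\Phi_s(0)=0$, and
\[
H_s(x,y)=\Phi_s(x)+\Phi_s(y)-\Phi_s(x+y),\qquad H=H_\alpha .
\]
The separate terms of $H(\xi_1,\xi_2)$ are in general not integrable. However, if one observation is large then the sum is close to it, and two of the terms nearly cancel. Under mild conditions on $f$ we obtain the exact identity
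\begin{equation}\label{identity}
\E H(\xi_1,\xi_2)=\sigma(f)\log4 .
\end{equation}
For a symmetric kernel $F$ write $U_N(F)=\binom N2^{-1}\sum_{i<j}F(\xi_i,\xi_j)$. The proposed estimators are
\begin{equation}\label{est}
\hat\sigma_{N,s}(f)=\frac{U_N(H_s)}{\log4},\qquad
\hat\alpha_N=\frac{\log2}{U_N(G)},\qquad
G(x,y)=\log\frac{\|x+y\|}{\sqrt{\|x\|\,\|y\|}} .
\end{equation}
We use $\hat\sigma_N=\hat\sigma_{N,\alpha}$ when $\alpha$ is known and $\hat\sigma_{N,\hat\alpha_N}$ otherwise. Both are signed measures with finite support, computable with $O(N^2)$ operations in the cone. They estimate the total mass and the shape of $\sigma$ together.

The estimator $\hat\alpha_N$ is due to Fan \cite{Fan} on the line; see \cite{TRM} for $\R^d$. Expressing a tail constant as the expectation of a difference of nonintegrable terms is an idea of implicit renewal theory \cite{Goldie}. On the half-line, (\ref{identity}) is a formula of the kind found in \cite{JO}. Our contribution is its extension to spectral measures on cones and the statistical theory that follows from it.

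\begin{example}
Take $\K=[0,\infty)$ with the maximum, $\alpha=1$, $f=1$ and $\P\{\xi\le r\}=e^{-c/r}$. Then $\sigma(S)=c$ and $H(x,y)=\min(x,y)$. The identity (\ref{identity}) becomes $\int_0^\infty(1-e^{-c/r})^2dr=c\log4$.
\end{example}

\begin{example}
Let $\xi=\sum_{j\le M}Z_ja_j$ in a Banach space, where the $Z_j$ are independent and strictly $\alpha$-stable, or let $\xi=\max_{j\le M}Z_ja_j$ in $C_+(T)$ with Fr\'echet factors. Theorem \ref{whole} recovers $\sigma$ with an error of order $\tau(M\log N/N)^{1/2}$. The number $M$ is unknown, and the $a_j$ need be neither linearly independent nor separated.
\end{example}

Section \ref{s-cons} establishes (\ref{identity}) and consistency. Section \ref{s-norm} gives dimension-free risk bounds and asymptotic normality. Section \ref{s-opt} treats the whole measure and the lower bounds. The longer proofs are collected in Section \ref{s-proofs}.

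\section{The unbiasedness and consistency of estimators}\label{s-cons}

From now on $\xi,\xi_1,\xi_2,\dots$ are i.i.d. and $\xi\in\St(\alpha,\sigma)$. For $0<\gamma\le1$, let $\|f\|_\gamma$ be the least $c$ such that $|f|\le c$ and $|f(\theta)-f(\theta')|\le c\rho(\theta,\theta')^\gamma$ on $S$. For a Borel set $B\ne\emptyset,S$, put $\Delta_B(\theta)=\rho(\theta,B)+\rho(\theta,S\setminus B)$. This function is $1$-Lipschitz and vanishes exactly on $\partial B$. We quantify the condition $\sigma(\partial B)=0$ by
\begin{equation}\label{margin}
\sigma\{\Delta_B\le t\}\le Lt^\kappa\quad\text{for all }t>0,\qquad\text{where }0<\kappa<\alpha .
\end{equation}
We call $f$ \emph{admissible} if $\|f\|_\gamma<\infty$ for some $\gamma$, or if $f={\bf 1}_B$ and (\ref{margin}) holds. The letters $c,C$ denote positive constants. In the risk bounds they depend only on the exponents involved, and never on $\K$.

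We begin with three lemmas, whose proofs are deferred to Section \ref{s-proofs}.

\begin{lemma}\label{kernel}
Let $\|f\|_\gamma\le1$ and $\lambda=\min(\gamma/\alpha,3/4)$. If $s\in\mathbb C$, $|s-\alpha|\le\alpha/4$ and $\|y\|\le\|x\|$, then
\begin{equation}\label{kb}
|H_s(x,y)|\le C\,\|x\|^{\mathrm{Re}\,s-\alpha\lambda}\,\|y\|^{\alpha\lambda}.
\end{equation}
\end{lemma}

\begin{lemma}\label{crossing}
Let $f={\bf 1}_B$, and assume (\ref{margin}) and $\tau=1$. There is a symmetric Borel set $E\subset\K^2$ outside which (\ref{kb}) holds with $\gamma=1$, and such that
\[
\P\{(\xi_1,\xi_2)\in E,\ \max(\|\xi_1\|,\|\xi_2\|)>r\}\le C(1+L)r^{-\alpha-\kappa},\qquad r>0 .
\]
\end{lemma}

\begin{lemma}\label{smallball}
We have $\xi\ne0$ a.s., and $\log\|\xi\|$ has moments of all orders.
\end{lemma}

For admissible $f$ and small $\eta>0$, the first two lemmas imply
\begin{equation}\label{env}
\E\bar H(\xi_1,\xi_2)<\infty,\qquad\text{where }\bar H=\sup_{|s-\alpha|\le\eta}|H_s| .
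\end{equation}
Indeed, if $\eta<\alpha\lambda$ then both exponents in (\ref{kb}) stay below $\alpha$, and $\xi_1,\xi_2$ are independent. On the set $E$ we use $\bar H\le C(1+\max(\|x\|,\|y\|)^{\alpha+\eta})$ with $\eta<\kappa$.

\begin{thm}\label{formula}
The identity (\ref{identity}) holds for every admissible $f$. In particular $\E\hat\sigma_N(f)=\sigma(f)$ for all $N\ge2$.
\end{thm}

\begin{proof}
For $0<s<\alpha$ the variable $\Phi_s(\xi)$ is integrable. By (\ref{stable}),
\begin{equation}\label{mellin}
\E H_s(\xi_1,\xi_2)=(2-2^{s/\alpha})\,\E\Phi_s(\xi)=(2-2^{s/\alpha})\int_0^\infty sr^{s-\alpha-1}\varphi(r)\,dr,
\end{equation}
where $\varphi(r)=r^\alpha\E[f(\theta(\xi));\|\xi\|>r]$. The function $\varphi$ is bounded, and $\varphi(r)\to\sigma(f)$ by (\ref{rv}). Let $s\uparrow\alpha$. The part of the integral over any bounded interval remains bounded. Hence the integral multiplied by $\alpha-s$ tends to $\alpha\sigma(f)$. Also $(2-2^{s/\alpha})/(\alpha-s)\to\alpha^{-1}\log4$. By (\ref{env}), the left side of (\ref{mellin}) tends to $\E H(\xi_1,\xi_2)$.
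\end{proof}

\begin{corollary}\label{consistent}
For admissible $f$ we have $\hat\alpha_N\to\alpha$ and $\hat\sigma_{N,\hat\alpha_N}(f)\to\sigma(f)$ almost surely. Moreover $\hat\sigma_{N,\hat\alpha_N}(f)-\hat\sigma_N(f)=O_P(N^{-1/2})$.
\end{corollary}

\begin{proof}
By (\ref{stable}) and Lemma \ref{smallball}, $G(\xi_1,\xi_2)$ is square integrable with mean $\alpha^{-1}\log2$. The strong law and the central limit theorem for $U$-statistics \cite[Ch.~5]{Serfling} give $\hat\alpha_N\to\alpha$ a.s., $\hat\alpha_N-\alpha=O_P(N^{-1/2})$ and $\hat\sigma_N(f)\to\sigma(f)$ a.s.

The kernel $H_s$ is analytic in $s$. By Cauchy's estimates, its first two derivatives are bounded by $C\bar H$ when $|s-\alpha|\le\eta/2$. Taylor's formula and the strong law then give, almost surely,
\begin{equation}\label{taylor}
\hat\sigma_{N,\hat\alpha_N}(f)=\hat\sigma_N(f)+(b+o(1))(\hat\alpha_N-\alpha),\qquad
b=\frac{\E\,\partial_sH_s(\xi_1,\xi_2)|_{s=\alpha}}{\log4}.
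\end{equation}
Both claims about $\hat\sigma_{N,\hat\alpha_N}(f)$ follow.
\end{proof}

Consistency does not require exact stability. The next result, proved in Section \ref{s-proofs}, applies when only the sum or the componentwise maximum of each group is recorded, so that its largest member is not available.

\begin{proposition}\label{attraction}
Let $X_1,X_2,\dots$ be i.i.d. and $b_m^{-1}(X_1+\dots+X_m)\Rightarrow\xi$, where $b_m$ is regularly varying with index $1/\alpha$. Compute $\hat\sigma_n$ from the sums of $n$ disjoint groups of size $m$. If $\|f\|_\gamma<\infty$, then $\hat\sigma_n(f)/\hat\sigma_n(1)\to\sigma(f)/\sigma(S)$ in probability as $n,m\to\infty$.
\end{proposition}

\section{The risk and asymptotic normality of estimators}\label{s-norm}

The estimator $\hat\sigma_N$ does not depend on the regularity of $f$. It satisfies all the following bounds at once.

\begin{thm}\label{risk}
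Let $N\ge2$ and $R_N(f)=\E|\hat\sigma_N(f)-\sigma(f)|$.
\begin{itemize}
\item[a)] If $\|f\|_\gamma\le1$, then
\[
R_N(f)\le C(\alpha,\gamma)\,\tau\times
\begin{cases}
N^{-1/2},&\gamma>\alpha/2,\\
(\log N/N)^{1/2},&\gamma=\alpha/2,\\
N^{-\gamma/\alpha},&\gamma<\alpha/2.
\end{cases}
\]
\item[b)] If $f$ is $1$-Lipschitz and $|f|\le u\le1$, then $R_N(f)\le C(\alpha)\,\tau\,u^{1-\alpha/2}N^{-1/2}$.
\item[c)] If (\ref{margin}) holds, then $R_N({\bf 1}_B)\le C(\alpha,\kappa)(\tau+L)N^{-\kappa/(\kappa+\alpha)}$.
\end{itemize}
\end{thm}

By Corollary \ref{consistent}, the same rates hold in probability when $\alpha$ is estimated.

\begin{remark}
In $\R^d$, suppose that $\sigma$ has a bounded density and $B$ has a piecewise smooth boundary. Then $\sigma\{\Delta_B\le t\}=O(t)$. Part c) gives the rate $N^{1/(1+\alpha)}$ if $\alpha>1$, and $N^{1/2-\varepsilon}$ if $\alpha\le1$. Both are faster than $N^{1/3}$.
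\end{remark}

To construct confidence intervals with $\alpha$ unknown, set $\hat b=\partial_s\hat\sigma_{N,s}(f)|_{s=\hat\alpha_N}$ and
\[
\hat k_i=\frac1{N-1}\sum_{j\ne i}\left(\frac{H_{\hat\alpha_N}(\xi_i,\xi_j)}{\log4}-\frac{\hat b\,\hat\alpha_N^2\,G(\xi_i,\xi_j)}{\log2}\right),
\]
\[
\hat v_N^2=\frac4N\sum_{i=1}^N\hat k_i^2-4\Big(\frac1N\sum_{i=1}^N\hat k_i\Big)^2 .
\]

\begin{thm}\label{clt}
Suppose that $\|f\|_\gamma<\infty$ for some $\gamma>\alpha/2$. Then
\[
\sqrt N\big(\hat\alpha_N-\alpha,\ \hat\sigma_{N,\hat\alpha_N}(f)-\sigma(f)\big)
\]
converges in distribution to a centered normal vector, jointly for any finite family of such functions. If $v^2$ is the limit variance of the second coordinate, then $\hat v_N^2\to v^2$ in probability. In particular, when $v>0$,
\[
\sqrt N\,\big(\hat\sigma_{N,\hat\alpha_N}(f)-\sigma(f)\big)/\hat v_N\Rightarrow\mathcal N(0,1).
\]
\end{thm}

The choice $f=1$ gives the total mass. For stable laws, the best rate obtained for it in \cite{Liu} is close to $N^{1/4}$, with $\alpha$ known.

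\begin{remark}
In $C_+(T)$ no regularity is needed away from the boundary of the cone. Let $f$ be bounded and Borel, with $f(\theta)=0$ unless $\min_T\theta\ge\delta>0$. Then $\Phi_s(\max(x,y))=\Phi_s(x)$ whenever $\|y\|<\delta\|x\|$. So (\ref{kb}) holds with $\gamma=1$ and a constant depending on $\delta$ and $\sup|f|$.

Now apply the same observation to the representation of $\xi$ as the maximum of a Poisson process \cite{GHV}. Two of its points have norm at least $\delta r$ with probability $O(r^{-2\alpha})$, so $\varphi(r)\to\sigma(f)$ in (\ref{mellin}). These are the only two properties of $f$ used in proving Theorems \ref{formula}, \ref{risk} a) and \ref{clt}. Thus, for a max-stable vector or process, the mass of \emph{every} Borel subset of $\{\min_T\theta\ge\delta\}$ is estimated at the rate $N^{1/2}$.
\end{remark}

Both theorems are proved in Section \ref{s-proofs}.

\section{The whole measure and the optimality of rates}\label{s-opt}

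We compare finite measures on $S$ by the distance
\[
\mathcal W(\mu,\sigma)=\sup\{|\mu(f)-\sigma(f)|:\ |f|\le1,\ f\text{ is $1$-Lipschitz}\}.
\]
Since $S$ has diameter at most $2$, this is the Wasserstein distance $W_1$ when both are probability measures. Suppose that, for some $M\ge1$ and $D\ge0$,
\begin{equation}\label{cover}
\mathrm{supp}\,\sigma\text{ is covered by at most }Mu^{-D}\text{ balls of radius }u,\quad 0<u\le1 .
\end{equation}
This condition does not bound the dimension of the law of $\xi$. Sums of points taken from a curve can already span an infinite-dimensional space.

\begin{thm}\label{whole}
There is an estimator $\sigma_N^*$, which is a positive measure computed from $\alpha$ and $2N$ observations, with the following property. Whenever (\ref{cover}) holds with $M\le N$,
\[
\E\,\mathcal W(\sigma_N^*,\sigma)\le C(\alpha,D)\,\tau\times
\begin{cases}
(M/N)^{1/(D+\alpha)},&D>2-\alpha,\\[1mm]
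\big((M/N)\log(e+N/M)\big)^{1/2},&D<2-\alpha .
\end{cases}
\]
The estimator uses no knowledge of $\tau$, $M$, $D$ or the support of $\sigma$.
\end{thm}

For a sample drawn directly from $\sigma/\sigma(S)$, the corresponding error is $N^{-1/D}$ when $D>2$ \cite{Dudley}. Observing the stable law instead costs $\alpha$ extra dimensions, and the ambient space costs nothing.

The construction combines Theorem \ref{risk} b) with three known devices. These are medians of $U$-statistics over groups \cite{JL}, chaining of robust estimates \cite{BM}, and the reduction of transport potentials to the simpler of two supports \cite{HSM}. We do not claim that $\sigma_N^*$ can be computed efficiently.

The exponents above cannot be improved, even in Euclidean spaces with $\alpha$ known.

\begin{thm}\label{lower}
Consider the symmetric $\alpha$-stable laws in $\R^d$ with $\tau\le1$. For large $N$, every estimator based on $N$ observations has maximal expected error at least
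\begin{itemize}
\item[a)] $cN^{-\min(1/2,\gamma/\alpha)}$ for $\sigma(f)$, where $d=2$ and $f$ is a suitable fixed function with $\|f\|_\gamma\le1$;
\item[b)] $cN^{-\kappa/(\kappa+\alpha)}$ for $\sigma(B)$, over the laws satisfying (\ref{margin}) with $L=1$, where $d=2$ and $B$ is a suitable fixed set;
\item[c)] $cN^{-1/\max(2,D+\alpha)}$ in the distance $\mathcal W$, over the laws satisfying (\ref{cover}), where $d\ge D+2$ and $M$ is a sufficiently large constant.
\end{itemize}
\end{thm}

\begin{remark}
We do not determine the exact logarithmic factors when $\gamma=\alpha/2$ or $D\le2-\alpha$. In all other cases the upper and lower bounds have the same order in $N$.
\end{remark}

\section{Proofs}\label{s-proofs}

\noindent{\it Preliminary remarks}

Multiplying $\xi$ by $a$ multiplies $\sigma$, $\tau$ and $\hat\sigma_N$ by $a^\alpha$. We therefore assume $\tau=1$ in the proofs of the upper bounds. From (\ref{cone}) we have
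\begin{equation}\label{geom}
\big|\,\|x+y\|-\|x\|\,\big|\le\|y\|,\qquad
\rho(\theta(x),\theta(z))\le\frac{2\rho(x,z)}{\|x\|}\quad(x,z\ne0).
\end{equation}
The second inequality follows by passing through the point $z/\|x\|$.

Let $S_k$ be the partial sums of i.i.d. elements of $\K$. Then
\begin{equation}\label{maximal}
\P\Big\{\max_{k\le n}\|S_k\|>2y\Big\}\le2\max_{k\le n}\P\{\|S_k\|>y\}.
\end{equation}
Indeed, let $\nu$ be the first $k$ with $\|S_k\|>2y$. If $\nu\le n$, then either $\|S_n\|>y$ or the sum of the terms after $\nu$ has norm greater than $y$. Given $\nu=k$, that sum has the law of $S_{n-k}$.

The first lemma compares $\xi$ with its largest jump. Part a) uses the classical argument of Hoffmann-J{\o}rgensen.

\begin{lemma}\label{jump}
a) If $\Delta$ is a $1$-Lipschitz function on $S$, $r>0$ and $t\ge0$, then
\[
\P\{\|\xi\|>r,\ \Delta(\theta(\xi))\le t\}\le(5/r)^\alpha\,\E\,\sigma\{\Delta\le t+2\|\xi\|/r\}+2(5/r)^{2\alpha}.
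\]
b) If $O\subset S$ is open and $0<u\le1$, then
\[
\P\{\|\xi\|>1/u,\ \rho(\theta(\xi),O)\le u\}\ge c\,u^\alpha\sigma(O).
\]
\end{lemma}

\begin{proof}
Realize $\xi$ as $X_1+\dots+X_n$, where the $X_i$ are independent copies of $n^{-1/\alpha}\xi$. Put $Y_i=\sum_{j\ne i}X_j$. By (\ref{stable}), the norm of every partial sum is stochastically smaller than $\|\xi\|$. For $y>0$, the measures
\[
\mu_{n,y}=n\P\{\theta(X_1)\in\cdot\,,\ \|X_1\|>y\}
\]
have mass at most $y^{-\alpha}$ and converge weakly to $y^{-\alpha}\sigma$.

a) Take $y=r/5$. Suppose that $\|\xi\|>r$ and all $\|X_i\|\le y$. Then $\|S_\nu\|\le3y$, so the sum of the terms after $\nu$ has norm greater than $2y$. By (\ref{maximal}) and independence, this has probability at most $2y^{-2\alpha}$.

On the rest of the event in a), some $\|X_i\|$ exceeds $y$, and (\ref{geom}) gives $\Delta(\theta(X_i))\le t+2\|Y_i\|/r$. Since $X_i$ and $Y_i$ are independent, the probability of this is at most $\E\,\mu_{n,y}\{\Delta\le t+2\|\xi\|/r\}$. The sets involved are closed. Let $n\to\infty$ and apply the portmanteau theorem and the reverse Fatou lemma.

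b) Take $q=4^{1/\alpha}$ and $y=2q/u$. The $n$ events
\[
\Big\{\|X_i\|>y,\ \theta(X_i)\in O,\ \|Y_i\|\le q,\ \max_{j\ne i}\|X_j\|\le y\Big\}
\]
are disjoint, and by (\ref{geom}) each implies the event in b). Their total probability is at least $(1-q^{-\alpha}-y^{-\alpha})\mu_{n,y}(O)\ge\mu_{n,y}(O)/2$. Finally $\liminf_n\mu_{n,y}(O)\ge y^{-\alpha}\sigma(O)$.
\end{proof}

We next recall Hoeffding's decomposition \cite[Ch.~5]{Serfling}. For an integrable symmetric kernel $F$, write $\E F=\E F(\xi_1,\xi_2)$ and $F_1(x)=\E F(x,\xi)$. Then
\begin{equation}\label{hoeffding}
U_N(F)-\E F=\frac2N\sum_{i=1}^N(F_1(\xi_i)-\E F)+D_N(F).
\end{equation}
The remainder $D_N$ is linear in $F$, and
\[
\E|D_N(F)|\le4\E|F|,\qquad\E D_N(F)^2\le\frac{4\E F^2}{N^2},\qquad\mathrm{Var}\,U_N(F)\le\frac{2\E F^2}{N}.
\]
If $\P\{|F|>t\}\le Qt^{-p}$ for all $t>0$, with $1<p<2$, then truncation at $(QN)^{1/p}$ and the variance bound give
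\begin{equation}\label{weak}
\E|U_N(F)-\E F|\le C(p)\,Q^{1/p}N^{1/p-1}.
\end{equation}
For H\"older functions we need a finer estimate.

\begin{lemma}\label{ustat}
Let $w\ge0$ be nondecreasing on $(0,1]$, with $t^{-3/4}w(t)$ nonincreasing and $\int_0^1w(t)t^{-1}dt<\infty$. Suppose that $F$ is symmetric and
\[
|F(x,y)|\le\|x\|^\alpha\,w\big(\|y\|^\alpha/\|x\|^\alpha\big)\quad\text{for }0<\|y\|\le\|x\| .
\]
Put $V_N=\int_{1/N}^1w(t)^2t^{-2}dt$ and $B_N=\int_0^{1/N}w(t)t^{-1}dt$. Then
\[
\E|U_N(F)-\E F|\le14\sqrt{V_N/N}+16B_N,\qquad
\E|D_N(F)|\le4N^{-3/4}\sqrt{V_N}+32B_N .
\]
If $V_N$ is bounded, then $F_1(\xi)$ is square integrable.
\end{lemma}

\begin{proof}
Since $\tau=1$, a quantile coupling gives i.i.d. pairs $(\xi_i,A_i)$ with $\|\xi_i\|^\alpha\le A_i$ and $\P\{A_i>a\}=1/a$ for $a\ge1$. The function $a\,w(b/a)$ is nondecreasing in both arguments on $\{b\le a\}$. Hence
\[
|F(\xi_1,\xi_2)|\le A_1w(A_2/A_1)\quad\text{when }A_2\le A_1 .
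\]
We shall use $w(b/a)\le b^{3/4}w(1/a)$ for $1\le b\le a$, and $\E A_2^{3/4}=4$.

Regard $F'=F\,{\bf 1}\{A_1,A_2\le N\}$ and $F''=F-F'$ as kernels of the pairs $(\xi_i,A_i)$. Then
\[
\E|F''|\le2\int_N^\infty4a\,w(1/a)\,\frac{da}{a^2}=8B_N,
\]
\[
\E F'^2\le2\int_1^Nw(1/a)^2\int_1^ab^{-1/2}\,db\,da\le4\sqrt N\,V_N .
\]
On the event $A_1=a\le N$ we have
\[
\E\big[\,|F'|\;\big|\;\xi_1,A_1\big]\le4a\,w(1/a)+\int_a^Nw(a/b)\,\frac{db}{b}\le4a\,w(1/a)+\sqrt{V_N},
\]
by the substitution $t=a/b$ and the Cauchy--Schwarz inequality. Since $\int_1^Nw(1/a)^2da=V_N$, this conditional expectation has $L^2$ norm at most $5\sqrt{V_N}$.

Apply (\ref{hoeffding}) with second moments to $F'$, and bound the contribution of $F''$ by first moments. This gives both inequalities. The last assertion follows by monotone convergence as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kernel}]
Put $q=\|y\|/\|x\|$. If $q\ge1/2$, bound each of the three terms of $H_s$ by $C\|x\|^{\mathrm{Re}\,s}$. If $q<1/2$, then (\ref{geom}) gives
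\begin{equation}\label{increment}
|\Phi_s(x+y)-\Phi_s(x)|\le\|x\|^{\mathrm{Re}\,s}\big(Cq+|f(\theta(x+y))-f(\theta(x))|\big).
\end{equation}
The last difference is at most $(2q)^\gamma$. Also $|\Phi_s(y)|\le\|x\|^{\mathrm{Re}\,s}q^{3\alpha/4}$. It remains to note that $\alpha\lambda=\min(\gamma,3\alpha/4)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{crossing}]
Let $E$ consist of the pairs $(x,y)$ and $(y,x)$ such that $x\ne0$, $\|y\|\le\|x\|$ and $\Delta_B(\theta(x))\le2\|y\|/\|x\|$. Outside $E$ the last difference in (\ref{increment}) vanishes, by (\ref{geom}). So the preceding proof applies with $\gamma=1$.

The probability to be estimated is at most
\[
2\,\P\{\|\xi_1\|>r,\ \Delta_B(\theta(\xi_1))\le2\|\xi_2\|/r\}.
\]
Condition on $\xi_2$ and apply Lemma \ref{jump} a) and (\ref{margin}). This gives the bound
\[
CLr^{-\alpha-\kappa}\,\E(\|\xi_1\|+\|\xi_2\|)^\kappa+Cr^{-2\alpha}.
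\]
As $\kappa<\alpha$, the lemma follows for $r\ge1$. For $r<1$ it is trivial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smallball}]
Put $p(u)=\P\{\|\xi\|\le u\}$. By (\ref{stable}) and (\ref{geom}), for every $t\in(0,1)$,
\[
p(\varepsilon)\le\P\big\{\big|\,t^{1/\alpha}\|\xi_1\|-(1-t)^{1/\alpha}\|\xi_2\|\,\big|\le\varepsilon\big\}.
\]
On $[1/4,3/4]$, the expression inside the absolute value has derivative in $t$ at least $c\max(\|\xi_1\|,\|\xi_2\|)$. Averaging over this interval, we get
\[
p(\varepsilon)\le p(u)^2+C\varepsilon/u,\qquad\varepsilon,u>0 .
\]
Letting $\varepsilon\to0$ and then $u\to0$ gives $p(0)\le p(0)^2$. Since $\sigma\ne0$, it follows that $p(0)=0$.

Choose $u_0\le1/4$ with $p(u_0)\le1/4$ and $Cu_0\le1/16$. The inequality with $\varepsilon=u^2$ gives by induction $p(u_0^{2^k})\le2^{-2^k-1}$. Thus the negative part of $\log\|\xi\|$ has all moments. So does the positive part, because $\tau<\infty$.
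\end{proof}

\begin{proof}[Proof of Proposition \ref{attraction}]
Let $S_k=X_1+\dots+X_k$. Since $\sup_{k\le l}b_k/b_l<\infty$, there is $q$ such that $\P\{\|S_k\|>qb_l\}\le1/8$ for all $k\le l$. Take $l=jm$ and cut $S_l$ into $j$ groups of size $m$. By (\ref{geom}), every group sum has norm at most $2\max_{k\le l}\|S_k\|$. Hence (\ref{maximal}) yields
\[
\big(1-\P\{\|S_m\|>4qb_{jm}\}\big)^j\ge3/4,\qquad\text{so}\qquad\P\{\|S_m\|>4qb_{jm}\}\le1/j .
\]
For each $\alpha'<\alpha$, Potter's bound \cite[Th.~1.5.6]{BGT} gives $b_{jm}\le Cj^{1/\alpha'}b_m$. So the moments of $\|S_m\|/b_m$ of any order less than $\alpha$ are bounded in $m$.

By (\ref{kb}), the kernel $H$ evaluated at two independent copies of $S_m/b_m$ is then bounded in $L^p$ for some $p\in(1,2)$. Since $H$ is continuous, its mean tends to $\sigma(f)\log4$ by Theorem \ref{formula}. By (\ref{weak}), the $U$-statistic approaches its mean uniformly in $m$. Therefore $b_m^{-\alpha}\hat\sigma_n(f)\to\sigma(f)$ in probability. Apply this also to $f=1$ and divide.
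\end{proof}

\begin{proof}[Proof of Theorem \ref{risk}]
By Theorem \ref{formula} there is no bias.

a) By Lemma \ref{kernel}, we can use Lemma \ref{ustat} with $w(t)=Ct^\lambda$. Then $B_N\le CN^{-\lambda}$. The quantity $V_N$ is at most $C$, $C\log N$ or $CN^{1-2\lambda}$, according as $\lambda>1/2$, $\lambda=1/2$ or $\lambda<1/2$.

b) Put $\lambda=\min(1/\alpha,3/4)>1/2$ and $t=\|y\|^\alpha/\|x\|^\alpha\le1$. The bound $|f|\le u$ and (\ref{increment}) give
\[
|H(x,y)|\le C\|x\|^\alpha\min(u,\ t^{1/\alpha}+ut).
\]
So Lemma \ref{ustat} applies with $w(t)=Cu\min(1,(t/u^\alpha)^\lambda)$. Integration gives $V_N\le Cu^{2-\alpha}$. Since $w(t)\le Cu^{1-\alpha/2}t^{1/2}$, we also have $B_N\le Cu^{1-\alpha/2}N^{-1/2}$.

c) Write $H=H{\bf 1}_{E^c}+H{\bf 1}_E$, with $E$ from Lemma \ref{crossing}. As in a), the first kernel contributes at most $CN^{-1/2}$. The second satisfies
\[
\P\{|H{\bf 1}_E|>t\}\le C(1+L)\,t^{-1-\kappa/\alpha}.
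\]
Apply (\ref{weak}) with $p=1+\kappa/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
We may decrease $\gamma$ so that $1/2<\lambda=\gamma/\alpha\le3/5$, and take $\eta=\alpha/10$. Both exponents in (\ref{kb}) are then at most $3\alpha/5$, so $\bar H(\xi_1,\xi_2)\in L^{3/2}$.

Lemma \ref{ustat} with $w(t)=Ct^\lambda$ shows that the projection of $H$ is square integrable and that $\E|D_N(H)|=o(N^{-1/2})$. The same is true of $G$, which is square integrable. By the delta method,
\[
\hat\alpha_N-\alpha=-\frac{\alpha^2}{\log2}\,(U_N(G)-\E G)+o_P(N^{-1/2}).
\]
Put $F=H/\log4-b\alpha^2G/\log2$. From (\ref{taylor}) and (\ref{hoeffding}) we obtain
\[
\sqrt N\big(\hat\sigma_{N,\hat\alpha_N}(f)-\sigma(f)\big)=\frac2{\sqrt N}\sum_{i=1}^N(F_1(\xi_i)-\E F)+o_P(1).
\]
The multivariate central limit theorem gives the joint normality, with $v^2=4\,\mathrm{Var}\,F_1(\xi)$.

For the convergence of $\hat v_N^2$, it suffices to show that $\sum_i(\hat k_i-F_1(\xi_i))^2=o_P(N)$. For a kernel $K$ write $[K]_i=(N-1)^{-1}\sum_{j\ne i}K(\xi_i,\xi_j)$, and put $e_i=[F]_i-F_1(\xi_i)$. The proof of Corollary \ref{consistent} gives $\hat b\to b$. It also gives, for large $N$,
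\[
|\hat k_i-F_1(\xi_i)|\le|e_i|+C|\hat\alpha_N-\alpha|\,[\bar H]_i+o(1)\,[\,|G|\,]_i ,
\]
where the $o(1)$ does not depend on $i$.

The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum Z_j|^p\le2\sum\E|Z_j|^p$ for independent centered variables and $1\le p\le2$. Applied conditionally on $\xi_i$, it gives $\E|e_i|^{3/2}=O(N^{-1/2})$. Using $\sum a_i^2\le(\sum|a_i|^{3/2})^{4/3}$ and Jensen's inequality, we find
\[
\sum_ie_i^2=O_P(N^{2/3}),\qquad\sum_i[\bar H]_i^2=O_P(N^{4/3}),\qquad\sum_i[\,|G|\,]_i^2=O_P(N).
\]
Since $(\hat\alpha_N-\alpha)^2=O_P(N^{-1})$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{whole}]
Denote the two halves of the sample by $\xi_1,\dots,\xi_N$ and $\xi_1',\dots,\xi_N'$. The second half supplies test functions, and the first half estimates their integrals. Let $\vartheta_1,\dots,\vartheta_N$ be the directions of the $\xi_i'$, listed in decreasing order of norm.

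\smallskip
{\it Step 1. The estimator.} Let $0\le l\le\alpha^{-1}\log_2N$. A \emph{chain of depth $l$} is a list $(J_0,v_0),\dots,(J_l,v_l)$, where
\[
J_j\subset\{1,\dots,N\},\qquad I_j=\{1\}\cup J_0\cup\dots\cup J_j,\qquad v_j:I_j\to\{-20,\dots,20\}.
\]
It defines $1$-Lipschitz functions on $S$ by $g_{-1}=0$ and
\[
g_j(\theta)=\min_{i\in I_j}\big\{g_{j-1}(\vartheta_i)+2^{-j}v_j(i)+\rho(\theta,\vartheta_i)\big\}.
\]
Its test function is $h=g_l-g_{l-1}$. We retain only the chains for which $|h|\le20\cdot2^{-l}$.

Let $m_j=\max J_j$, with $m_j=0$ if $J_j$ is empty. Define the length of the chain by
\[
\ell=\sum_{j=0}^l\log\left[\binom{m_j}{|J_j|}(m_j+2)^2(|J_j|+2)^2\,41^{|I_j|}\right].
\]
Given the earlier entries, the reciprocal of the bracket sums over all $(J_j,v_j)$ to at most $(\sum_{m\ge2}m^{-2})^2<1/2$. Consequently
\begin{equation}\label{kraft}
\sum_{\text{chains}}e^{-\ell}\le1 .
\end{equation}

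For each retained chain set
\[
k=2\lceil\ell\rceil+5,\qquad\psi=2^{-l(1-\alpha/2)}\sqrt{k/N}.
\]
If $k\le N/2$, take $k$ disjoint groups of size $\lfloor N/k\rfloor$ from the first half of the sample. Compute the estimator (\ref{est}) of $\sigma(h)$, with $s=\alpha$, in each group, and let $\hat h$ be the median of the $k$ values. If $k>N/2$, put $\hat h=0$. For a finite positive measure $\mu$ on $S$ define
\[
\Lambda(\mu)=\max|\mu(h)-\hat h|/\psi ,
\]
where the maximum is over the finitely many retained chains. This function is weakly continuous. Let $\sigma_N^*$ be the first member of a fixed countable weakly dense family of measures that satisfies
\begin{equation}\label{nearmin}
\Lambda(\sigma_N^*)\le\inf_\mu\Lambda(\mu)+\min(\|\xi_1\|,\|\xi_2\|)^\alpha .
\end{equation}
Only (\ref{nearmin}) will be used, and it is preserved by scaling. So we may still assume $\tau=1$.

\smallskip
{\it Step 2. The stochastic error.} Let $\P'$ and $\E'$ denote probability and expectation given the second half of the sample. If $k>N/2$, then $|\hat h-\sigma(h)|\le20\cdot2^{-l}\le30\psi$.

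If $k\le N/2$, apply Theorem \ref{risk} b) to $h/20$. The estimate from each group has mean error at most $C_0\psi$, where we take $C_0\ge30$. For the median to have error greater than $zC_0\psi$, at least $(k+1)/2$ groups must have such an error. By Markov's inequality, for $z\ge4e$,
\[
\P'\{|\hat h-\sigma(h)|>zC_0\psi\}\le2^kz^{-(k+1)/2}\le e^{-\ell}(4/z)^3 .
\]
Sum over the chains using (\ref{kraft}), and integrate in $z$. This gives $\E'\Lambda(\sigma)\le C$. The last term of (\ref{nearmin}) has mean at most $2$. Hence
\begin{equation}\label{lambda}
\E'\big[\Lambda(\sigma)+\Lambda(\sigma_N^*)\big]\le C .
\end{equation}

\smallskip
{\it Step 3. Nets near the support.} The objects in this step depend on $\sigma$ and are used only in the analysis. We may assume $D>0$, since (\ref{cover}) remains true when $D$ is increased. Put
\[
n_l=M2^{Dl},\qquad x_l=n_l2^{\alpha l}/N,
\]
and let $l_*$ be the largest $l$ with $x_l\le1$. Then $0\le l_*\le\alpha^{-1}\log_2N$.

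Let $N_l$ be the number of $\xi_i'$ with norm greater than $2^l$, so that $\E N_l\le N2^{-\alpha l}$. The sets
\[
P_l=\{i\le N_l:\ \rho(\vartheta_i,\mathrm{supp}\,\sigma)\le2^{-l}\}
\]
decrease with $l$. Choose greedily a maximal subset $J_l\subset P_l$ whose directions are at mutual distances greater than $4\cdot2^{-l}$. By (\ref{cover}), $|J_l|\le n_l$. Put $T_l=\{\vartheta_i:i\in I_l\}$. Since $J_l\subset P_{l-1}$, maximality of $J_{l-1}$ gives
\begin{equation}\label{nets}
T_{l-1}\subset T_l,\qquad\rho(t,T_{l-1})\le8\cdot2^{-l}\quad\text{for }t\in T_l,\ l\ge1 .
\end{equation}

Let $A$ be the intersection of $\mathrm{supp}\,\sigma$ with one of the balls of radius $2^{-l}$ in (\ref{cover}). Apply Lemma \ref{jump} b) with $u=2^{-l-1}$ and with $O$ the open $u$-neighborhood of $A$. With probability at least $c2^{-\alpha l}\sigma(A)$, an observation has norm greater than $2^l$ and direction within $2^{-l}$ of $A$. The rank of such an observation belongs to $P_l$. All of $A$ is then within $7\cdot2^{-l}$ of $T_l$. Therefore
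\[
\E\,\sigma\{\rho(\cdot,T_l)>7\cdot2^{-l}\}\le\sum_A\sigma(A)\exp\big(-cN2^{-\alpha l}\sigma(A)\big)\le Cx_l .
\]
Summing over the dyadic scales, we get
\begin{equation}\label{approx}
\E\int\rho(\theta,T_{l_*})\,\sigma(d\theta)\le C2^{-l_*}+C\sum_{l\le l_*}2^{-l}x_l .
\end{equation}

All chains built on $J_0,\dots,J_l$ have the same length $\ell_l$, and hence the same value $\psi_l$ of $\psi$. We have $m_j\le N_j$, $|J_j|\le n_j$ and $|I_j|\le Cn_j$. With $\binom mr\le(em/r)^r$, this gives
\[
\ell_l\le C\sum_{j\le l}n_j\log(e+N_j/n_j).
\]
Now use Jensen's inequality, $n_j=2^{-D(l-j)}n_l$ and $x_j=2^{-(D+\alpha)(l-j)}x_l$. It follows that $\E\ell_l\le Cn_l\log(e+1/x_l)$, and so
\begin{equation}\label{psi}
\E\psi_l\le C2^{-l}\sqrt{x_l\log(e+1/x_l)} .
\end{equation}

\smallskip
{\it Step 4. Chaining.} Let $f$ be $1$-Lipschitz with $|f|\le1$, and put
\[
f_l(\theta)=\min_{t\in T_l}\{f(t)+\rho(\theta,t)\}.
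\]
Then $f\le f_l\le f+2\rho(\cdot,T_l)$, and (\ref{nets}) gives $0\le f_{l-1}-f_l\le16\cdot2^{-l}$.

Define $v_l(i)$ recursively as the least integer $v$ such that $g_{l-1}(\vartheta_i)+2^{-l}v\ge f(\vartheta_i)$. Then $0\le g_l-f_l\le2^{-l}$. For $l\ge1$ it follows that $0\le g_{l-1}-f_l\le18\cdot2^{-l}$. Since $f_l=f$ on $T_l$, we get $|v_l|\le18$ and $|g_l-g_{l-1}|\le18\cdot2^{-l}$. For $l=0$ we have $|v_0|\le1$ and $|g_0|\le3$. Thus every $g_l-g_{l-1}$ with $l\le l_*$ is the test function of a retained chain.

Since $\sigma_N^*$ is positive and $f\le g_{l_*}$,
\begin{align*}
\sigma_N^*(f)-\sigma(f)&\le\sum_{l\le l_*}(\sigma_N^*-\sigma)(g_l-g_{l-1})+\sigma(g_{l_*}-f)\\
&\le\big(\Lambda(\sigma_N^*)+\Lambda(\sigma)\big)\sum_{l\le l_*}\psi_l+2^{-l_*}+2\int\rho(\theta,T_{l_*})\,\sigma(d\theta).
\end{align*}
The last line does not depend on $f$, so it bounds $\mathcal W(\sigma_N^*,\sigma)$. The $\psi_l$ depend only on the second half of the sample. By (\ref{lambda}), (\ref{approx}), (\ref{psi}) and $x_l\le1$,
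\[
\E\,\mathcal W(\sigma_N^*,\sigma)\le C2^{-l_*}+C\sum_{l\le l_*}2^{-l}\sqrt{x_l\log(e+1/x_l)} .
\]
Here $2^{-l_*}\le2(M/N)^{1/(D+\alpha)}$, and $2^{-l}\sqrt{x_l}$ is a geometric sequence with ratio $2^{(D+\alpha)/2-1}$. If $D+\alpha>2$, the sum is at most $C2^{-l_*}$. If $D+\alpha<2$, it is at most $C\sqrt{x_0\log(e+1/x_0)}$ with $x_0=M/N$, and also $2^{-l_*}\le2\sqrt{x_0}$. This proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $Z,Z_0,Z_1,\dots$ be i.i.d. symmetric $\alpha$-stable variables with $r^\alpha\P\{|Z|>r\}\to1$. Then
\begin{equation}\label{trunc}
\E\min(1,a^2Z^2)\le Ca^\alpha,\qquad a>0 .
\end{equation}
The law of $Z$ has finite Fisher information for location and for scale \cite{DuM}. We use the two-point method and Assouad's lemma in their Hellinger forms \cite[Ch.~2]{Tsybakov}.

Fix a unit vector $e$. In the scale family $aZe$, no estimator of $\sigma(S)=a^\alpha$ has maximal error below $cN^{-1/2}$. This proves a) for $\gamma\ge\alpha/2$ and c) for $D\le2-\alpha$.

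For the other cases take unit vectors $t_1,\dots,t_n$ orthogonal to $e$, a mass $p\le1/n$ and a small $\varepsilon>0$. For $\omega\in\{-1,1\}^n$ put
\[
\xi_\omega=Z_0e+p^{1/\alpha}\sum_{j=1}^nZ_j\theta_j,\qquad\theta_j=\sqrt{1-\varepsilon^2}\,t_j+\omega_j\varepsilon e .
\]
The spectral measure $\sigma_\omega$ gives mass $1/2$ to each of $\pm e$ and mass $p/2$ to each of $\pm\theta_j$. Truncate the summands at the level $r$ and use Chebyshev's inequality with (\ref{trunc}). This shows that $\tau\le C(\alpha)$. Multiplying $\xi_\omega$ by a fixed small constant will therefore ensure $\tau\le1$, and also $L\le1$ in b).

Given $Z_1,\dots,Z_n$, changing the sign $\omega_j$ has the same effect as shifting $Z_0$ by $\pm2\varepsilon p^{1/\alpha}Z_j$. A shift by $z$ changes the law of $Z_0$ by at most $C\min(1,z^2)$ in squared Hellinger distance. By convexity and (\ref{trunc}), the squared Hellinger distance between the two laws of $\xi_\omega$ is at most $Cp\varepsilon^\alpha$. We choose the parameters so that
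\[
Np\varepsilon^\alpha=c_0,
\]
with $c_0$ a small constant. Every test of one sign, based on $N$ observations, then has total error probability bounded away from zero.

a) Take $n=p=1$, $t_1=(1,0)$ and $e=(0,1)$. Let $f(x,y)$ be a fixed multiple of $\mathrm{sign}(xy)|xy|^\gamma$. The two values of $\sigma_\omega(f)$ differ by at least $c\varepsilon^\gamma$, which has order $N^{-\gamma/\alpha}$.

b) Take the same vectors, $p=\varepsilon^\kappa$ and $B=\{(x,y)\in S:x\ne0,\ 0<y/x<1\}$. For small $\varepsilon$ we have $\Delta_B(\pm\theta_1)\ge\varepsilon$ and $\Delta_B(\pm e)\ge1/2$. So (\ref{margin}) holds with a bounded constant. The two values of $\sigma_\omega(B)$ differ by $p$, which has order $N^{-\kappa/(\kappa+\alpha)}$.

c) The unit sphere of $e^\perp$ has dimension $d-2\ge D$. It contains a set of diameter at most $1$ whose covering numbers have exact order $u^{-D}$, for instance a bi-Lipschitz image of a cube or of a product of Cantor sets. In this set choose $n\asymp\varepsilon^{-D}$ points $t_j$ at mutual distances at least $4\varepsilon$, and take $p=1/n$. All the $\sigma_\omega$ satisfy (\ref{cover}) with a constant $M$ independent of $\varepsilon$. The test function $\min(1,\rho(\cdot,\mathrm{supp}\,\sigma_{\omega'}))$ shows that
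\[
\mathcal W(\sigma_\omega,\sigma_{\omega'})\ge2\varepsilon p\,\#\{j:\omega_j\ne\omega_j'\}.
\]
Assouad's lemma gives the lower bound $c\varepsilon pn=c\varepsilon$. Finally $N\varepsilon^{D+\alpha}\asymp1$.
\end{proof}

\end{document}
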